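# Exact dynamics of a noisy Minority Game with real market histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the microscopic on-line Minority Game with real market histories, with two Gaussian strategies per agent, sign payoffs, logit weighting of the strategies, and Gaussian noise of any positive strength in the overall bid. We prove that this game has a deterministic thermodynamic limit, for every ratio $\alpha$ of histories to agents, every learning rate, and every time horizon proportional to the number of agents. The limit is the unique solution of closed equations for one effective agent and one effective history, whose visit times obey a recursion on a binary tree. No ansatz on history frequencies or correlation times is made. It follows that the noise kernel of the effective agent is exactly $\alpha$ times the covariance of the history counts, and that a state with bounded sign imbalances must oscillate with period $2^{M+1}$, where $M$ is the history length.

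## 1 Introduction

In the Minority Game (MG) [1], $N$ agents react to the last $M$ signs of their own overall bid. Most theory follows Cavagna [2] in replacing this history by random data. Challet and Marsili [3] showed that the replacement changes the game. A real history performs a biased walk on the de Bruijn graph, and the agents produce the bias while learning from the walk.

Coolen [4] applied generating functional analysis to the game with real histories. His saddle-point calculation gives an effective agent coupled to an effective bid process, but that process still runs on all $2^M$ histories. To go further he assumed history frequencies of order $1/N$, short history correlation times and time-translation invariance, and expanded in the width of the frequency distribution. Simulations show periodicities in the crowded phase which these assumptions exclude [5, 6, 7].

Rigorous dynamical mean-field theories exist for spin glasses [8] and for gradient methods [9, 10]. The closest to our problem is that of Fan and Wang [11] for multi-pass stochastic gradient descent. There the samples are drawn independently of the dynamics, which corresponds to fake histories, and each sample is visited at Poisson times. Tree recursions for walks in a fixed random environment appear in [12]. We know of no earlier proof of a dynamical limit at finite $\alpha$ for a microscopic MG with real histories.

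Our objective is such a proof, and there are two obstacles. First, changing one sign changes all later histories, so the pathwise comparisons of [9, 11] are unavailable. We compare probability densities instead. Second, an error $e^{o(N)}$ in a density, which a saddle-point argument ignores, is not harmless here. For fair coin tossing, forbidding a run of $\log_2 M$ plus signs costs only a factor $e^{-O(N/M)}$, yet it empties a positive fraction of the histories. We therefore have to exclude such rearrangements on the scale $N/\log N$.

Our game differs from that of [4] in two respects. We use the sign payoff of [1] instead of the linear one. We also place the noise in the overall bid instead of in individual decisions. The history is exactly the string of the last $M$ outcomes, and valuations are updated after every round.

Section 2 states the result. Section 3 eliminates the strategy tables, Sections 4 and 5 determine the history statistics, and Section 6 closes the theory.

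## 2 Definitions

### 2.1 The game

Let $p=2^M$ and $p/N\to\alpha\in(0,\infty)$. Histories, also called *sites*, are words $\lambda\in\{-1,1\}^M$, written with the oldest bit first. Take independent variables
$$X_{\lambda i}\sim\mathcal N(0,1/N),\qquad \Omega_\lambda\sim\mathcal N(0,1),\qquad Z_\ell\sim\mathcal N(0,1).$$
Up to normalization, column $i$ of $X$ is the difference of the two strategies of agent $i$, and $\Omega$ is the sum of all strategies, as in [4].

Fix $\eta>0$, $\kappa>0$, $q_0\in\mathbb R$ and an initial history, and let $\sigma=\tanh$. In round $\ell$ the valuations, mean bids, overall bid and outcome are
$$q(\ell)=q_0\mathbf 1-\eta X^{\mathsf T}U(\ell),\quad a(\ell)=\Omega+X\sigma(q(\ell)),\quad A_\ell=a_{\lambda(\ell)}(\ell)+\kappa Z_\ell,\quad b_\ell=\operatorname{sgn}A_\ell. \tag{1}$$
The next history $\lambda(\ell+1)$ is obtained from $\lambda(\ell)$ by dropping the oldest bit and appending $b_\ell$. The *imbalance* $U_\lambda(\ell)$ is the sum of the outcomes over the $n_\lambda(\ell)$ earlier visits to $\lambda$.

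Macroscopic time is $t=\ell/p$. We fix $T<\infty$, put $L=\lfloor Tp\rfloor$, and call $n_\lambda=n_\lambda(L)$ the *load* of $\lambda$.

### 2.2 The effective equations

*Effective agent.* Let $\Sigma$ be a continuous covariance on $[0,T]^2$. Let $t\mapsto R(t,\cdot)\in L^2[0,T]$ be continuous, with $R(t,s)=0$ for $s>t$. For a centred Gaussian process $\xi$ with covariance $\Sigma$, put
$$q(t)=q_0-\eta\xi(t)-\eta\int_0^tR(t,s)\sigma(q(s))\,ds. \tag{2}$$
Define $C(t,s)=E\,\sigma(q(t))\sigma(q(s))$ and $\gamma(t)=\eta E\sigma'(q(t))$. Define $G$ through the response to $\xi\to\xi+\varepsilon v$:
$$\frac{d}{d\varepsilon}E\sigma(q(t))\Big|_{\varepsilon=0}=-\gamma(t)v(t)+\int_0^tG(t,s)v(s)\,ds. \tag{3}$$

*Effective history.* Let $\Pi=\{t_1<t_2<\dots\}$ be a finite random set of visit times, with counting function $n(t)$. Independently, let $\phi$ be centred Gaussian with covariance $1+C$, and let the $Z_r$ be independent standard Gaussians. Put
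$$A_r=\phi(t_r)-\gamma(t_r)U_{r-1}+\int_0^{t_r}G(t_r,s)U(s)\,ds+\kappa Z_r, \tag{4}$$
where $b_r=\operatorname{sgn}A_r$, $U_r=b_1+\dots+b_r$ and $U(t)=\sum_{t_r<t}b_r$. Let $\Pi^+=\{t_r:b_r=1\}$.

*Closure.* With $\Pi_1^+,\Pi_2^+$ independent copies of $\Pi^+$, we require
$$\Sigma(t,s)=\alpha E\,U(t)U(s),\qquad \int_0^sR(t,u)\,du=\frac\alpha\kappa E\Big[U(t)\sum_{t_r<s}Z_r\Big], \tag{5}$$
$$\Pi\overset{d}{=}\Pi_1^+\cup\Pi_2^+,\qquad E\,n(t)=t. \tag{6}$$

Equations (2) and (4) are the sign-payoff counterparts of the two effective processes of [4], in integrated form. Equation (6) replaces the walk on $2^M$ histories.

**Theorem 1.** *For all $\alpha,\eta,\kappa,T>0$ and $q_0\in\mathbb R$, equations (2)–(6) have exactly one solution. For the game (1), the following hold in probability as $M\to\infty$.*

*(a) At any finite set of macroscopic times, the empirical law of the valuations $q_i$ converges weakly to that of the effective agent.*

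*(b) The empirical law, over sites, of the rescaled visit times and their outcomes converges weakly to that of the effective history. The two-time second moments of $U_\lambda$ and of $n_\lambda$ also converge.*

### 2.3 Conventions and flow conservation

Constants $c>0$, constants implied by $O(\cdot)$ and $\lesssim$, and constants in the term *sub-Gaussian* depend only on $\alpha,\eta,\kappa,q_0,T$. We take $M$ large. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the root mean square over words.

An *$i$-group* consists of the $2^i$ sites sharing their newest $M-i$ bits $x$. Let $\langle f\rangle_i(x)$ be the mean of $f$ over this group. A site is entered only from its two predecessors, so
$$\langle n\rangle_i(xb)=\langle n\rangle_{i+1}(x)+b\,\langle U\rangle_{i+1}(x), \tag{7}$$
apart from terms $\pm2^{-i}$ at the two ends of the walk. Iteration gives
$$n_\lambda(\ell)\le T+2+M\max_\mu|U_\mu(\ell)|. \tag{8}$$
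If all loads are at most $M^4$, squaring (7) and averaging gives
$$\|\langle n(\ell)\rangle_i-\ell/p\|^2=\sum_{m=i+1}^M\|\langle U(\ell)\rangle_m\|^2+o(1). \tag{9}$$
This sum has up to $M$ terms, so we must control each of them to precision $o(1/M)$.

## 3 Elimination of the disorder

### 3.1 Reduction to blocks

Put $\gamma_N(\ell)=\eta N^{-1}\sum_i\sigma'(q_i(\ell))$. Appendix A proves the following bounds by a cavity argument.

**Lemma 2.** *With probability tending to one, for all $\lambda$ and all $\ell,\ell'\le L$,*
$$|Z_\ell|\le M,\qquad |U(\ell)|^2\lesssim p,\qquad |U_\lambda(\ell)|\lesssim M^2,\qquad n_\lambda\le M^4,$$
$$\big|a_\lambda(\ell)-a_\lambda(\ell')+\gamma_N(\ell')[U_\lambda(\ell)-U_\lambda(\ell')]\big|\le M^8\sqrt{|\ell-\ell'|/p}. \tag{10}$$

Cut time into $K=M^{1000}$ blocks at the rounds $\ell_k=\lfloor kL/K\rfloor$. A superscript $k$ denotes evaluation at $\ell_k$, and $s^k=\sigma(q^k)$.

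Let $P$ be the law of the game. Let $Q$ be the law of the modified game whose bid at a visit to $\lambda$ in block $k$ is
$$a^k_\lambda-\gamma_N^k[U_\lambda(\ell)-U^k_\lambda]+\kappa Z'_\ell,$$
with standard Gaussian $Z'_\ell$. Both are laws of tables and bids, of which $Z$ and $Z'$ are functions. On the event of Lemma 2,
$$|Z'_\ell-Z_\ell|\le M^{-491},\qquad dP/dQ\le\exp(pM^{-489}). \tag{11}$$
We work on this event, and may therefore discard events of $Q$-probability at most $\exp(-pM^{-450})$.

We also use *rounding*. A list of $M^{O(1)}$ numbers of size at most $p$ has $\exp(M^{O(1)})$ possible roundings to precision $p^{-10}$. A union bound over these does not affect the exponential estimates below.

Let $\zeta^j_\lambda$ be the sum of the $Z_\ell$ over the visits to $\lambda$ in block $j$. Define
$$\Sigma_{kj}=U^k\cdot U^j/N,\qquad R_{kj}=U^k\cdot\zeta^j/(\kappa N)\quad(j<k).$$
Let $\Sigma_N$ and $R_N$ be the step kernels with values $\Sigma_{kj}$ and $KR_{kj}/T$, where $R_{kj}=0$ for $j\ge k$.

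Under $P$, the quantities $\zeta^j\cdot\zeta^{j'}-\delta_{jj'}(\ell_{j+1}-\ell_j)$, and $U^k\cdot\zeta^j$ for $j\ge k$, are martingale sums. Stopped when the load or noise bounds fail, they have variance $pM^{O(1)}$. So all of them are $O(p^{2/3})$ with high probability. Bessel's inequality then gives, for $t,t'$ in blocks $k,k'$,
$$\int_0^T[R_N(t,s)-R_N(t',s)]^2ds\lesssim\|U^k-U^{k'}\|^2+o(1),\qquad \Big\|\sum_{j<k}\zeta^j\Big\|\lesssim1. \tag{12}$$
In particular $R_N(t,\cdot)$ is bounded in $L^2$.

### 3.2 Gaussian conditioning

We use the conditioning method of [13], in a form close to [14]. Under $Q$, the table enters only through the adaptively chosen products $X^{\mathsf T}U^0,Xs^0,X^{\mathsf T}U^1,Xs^1,\dots$.

Apply Gram–Schmidt to the $U^k$ and to the $s^k$, obtaining $f^k$ and $e^k$. Linear dependence is resolved by a fixed convention. Define:

- $\tilde g^k$ as $\sqrt NX^{\mathsf T}f^k$, with its components along $e^0,\dots,e^{k-1}$ replaced by fresh standard Gaussians;
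- $g^k$ as $\sqrt NXe^k$, with its components along $f^0,\dots,f^k$ replaced in the same way.

Each of these vectors is standard Gaussian and independent of its past. Thus $(\Omega,g,\tilde g,A)$ has a density proportional to the standard Gaussian density of $(\Omega,g,\tilde g)$ times $\exp(-\frac12\sum Z_\ell'^2)$.

Let $\mathbf c_k$ and $\mathbf d_k$ be the coordinate vectors of $s^k/\sqrt N$ and $U^k/\sqrt N$ in these bases. Put $\phi^k_\lambda=\Omega_\lambda+\mathbf c_k\cdot g_\lambda$ and $\xi^k_i=\mathbf d_k\cdot\tilde g_i$. Write $\approx$ for equality up to Euclidean norm $O(\epsilon\sqrt N)$, where $\epsilon=M^{-200}$.

The replaced components equal $f^k\cdot g^j$ and $\tilde g^j\cdot e^k$, respectively. The $O(K^2)$ fresh variables have norm at most $\epsilon\sqrt N$, outside a discardable event. Hence
$$X^{\mathsf T}U^k\approx\xi^k+\sum_{j<k}\frac{g^j\cdot U^k}{\sqrt N}e^j,\qquad a^k\approx\phi^k+\sum_{j\le k}\frac{\tilde g^j\cdot s^k}{\sqrt N}f^j. \tag{13}$$
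Moreover, $a^k-\phi^k$ lies exactly in the span of $f^0,\dots,f^k$.

*The first sum.* Round the $\mathbf c_k$, the $\gamma_N^k$, and the coordinates of $a^k-\phi^k$. We may assume $|g_\lambda|\le p$. For a given rounding, the density above is then at most twice that of the process in which these numbers are fixed in advance.

In that process, condition on $\Omega$ and on the bids before $\ell_k$. This fixes the walk and the $f^j$ up to that round, and the $g_\lambda$ are conditionally independent Gaussian vectors. Minus the gradient of the conditional log-density of $g_\lambda$ is
$$y_\lambda=g_\lambda-\kappa^{-1}\sum_{j<k}\zeta'^j_\lambda\mathbf c_j,$$
where $\zeta'$ is formed from $Z'$. So $y_\lambda$ is centred Gaussian, with covariance $O(M^4)$ in operator norm. It follows that $|N^{-1}\sum_\lambda U^k_\lambda y_\lambda|\le\epsilon$, except with probability $\exp(-c\epsilon^2p/M^4)$. By (11) we may replace $\zeta'$ by $\zeta$, and obtain
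$$q^k\approx q_0\mathbf 1-\eta\xi^k-\eta\sum_{j<k}R_{kj}s^j.$$
Let $\hat q$ solve this recursion exactly, with $s^j$ replaced by $\sigma(\hat q^j)$. Gronwall's inequality and (12) give $q^k\approx\hat q^k$.

*The second sum.* For fixed rounded $(\mathbf d,R)$, the coordinates of $\hat q$ are independent copies of the agent (2) with kernels $\Sigma_N,R_N$. Consider the empirical mean of $\tilde g_i\sigma(\hat q_i^k)$, or of a given bounded Lipschitz function of $\hat q_i$. It is within $\epsilon$ of its expectation, except with probability $\exp(O(K)-c\epsilon^2N)$. The matrix $\tilde g$ has operator norm at most $3\sqrt N$, except with probability $e^{-cN}$.

We may thus replace $s^k$ by $\sigma(\hat q^k)$ in (13), take expectations, and integrate by parts. The result is
$$a^k\approx\phi^k-\gamma_kU^k+\sum_{j<k}G_{kj}U^j, \tag{14}$$
where $\gamma_k$ and $G_{kj}$ are the response coefficients (3) of this discrete agent. Also $\gamma_N^k$ is within $O(\epsilon)$ of $\gamma_k$, and $\mathbf c_k\cdot\mathbf c_j$ is within $O(\epsilon)$ of that agent's correlation function. By Appendix C,
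$$|\mathbf c_k|\le2,\qquad c\le\gamma_k\le\eta,\qquad K\sum_jG_{kj}^2\lesssim1. \tag{15}$$

### 3.3 The resulting walk

A *rule* $\vartheta$ is a deterministic array satisfying (15). It defines a walk, with law $Q_\vartheta$, as follows. Each site has an independent standard Gaussian *stack* $\omega_\lambda=(\Omega_\lambda,g_\lambda,Z_{\lambda1},Z_{\lambda2},\dots)$. If the $r$th visit to $\lambda$ falls in block $k$, its bid is
$$\Omega_\lambda+\mathbf c_k\cdot g_\lambda-\gamma_kU_\lambda(\ell)+\sum_{j<k}G_{kj}U^j_\lambda+\kappa Z_{\lambda r}. \tag{16}$$
The *counts* of a site are its numbers of visits $\Delta n^k_\lambda$ in the $K$ blocks. The sign sequence at a site depends only on its counts and its stack.

Associate with the game the random rule $\vartheta_N$ given by the rounded data above, with the first index $k$ rounded down to a multiple of $K/M^{40}$. Let $Z''_\ell$ be the noise needed to reproduce $A_\ell$ from (16). Using (14) at the $M^{40}$ retained times and (10) between them, we find
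$$\sum_\ell(Z''_\ell-Z_\ell)^2\lesssim pM^{-24}+M^{44}\epsilon^2p\lesssim pM^{-24}. \tag{17}$$
Hence $\sum_\ell|Z_\ell''^2-Z_\ell'^2|\lesssim pM^{-11}$. Comparing densities, and using (11), proves the following.

**Proposition 3.** *There are events $\mathcal E$ with $P(\mathcal E)\to1$ on which all the preceding estimates hold. For every rule $\vartheta$ and every event $\mathcal B$ concerning $(\Omega,g,A)$,*
$$P(\mathcal E,\ \vartheta_N=\vartheta,\ \mathcal B)\le e^{p/M^3}Q_\vartheta(\mathcal B).$$

## 4 The role of history statistics

We now need results for $Q_\vartheta$ that survive the factor $e^{p/M^3}$. Fix any sequence of rules, and events $\mathcal B$ with $Q_\vartheta(\mathcal B)\ge e^{-p/M^2}$. Assume that on $\mathcal B$ all loads are at most $M^4$ and the positions $\lambda(\ell_k)$ take prescribed values. Write $\mathbb P=Q_\vartheta(\,\cdot\mid\mathcal B)$, with expectation $\mathbb E$.

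**Proposition 4.** *Uniformly in $i$ and $k$,*
$$\mathbb E\|\langle n^k\rangle_i-\ell_k/p\|^2\lesssim2^{-i}+o(1).$$

Section 4.1 proves this with $\log M$ in place of $o(1)$. Sections 4.2 and 4.3 remove the loss.

### 4.1 A first entropy bound

**Lemma 5.** *In (4) or (16), prescribe the visit times arbitrarily, allowing ties. The sign sequence is symmetric in law. The imbalances and the mean bids $A_r-\kappa Z_r$ are sub-Gaussian, uniformly in the visit times. For $r\ne r'$ we have $E\,b_rb_{r'}\le1-c$.*

*Proof.* Negating the Gaussian variables gives the symmetry. If $|U|$ increases at a visit, then $\gamma|U|$ just before that visit is at most the absolute value of the other terms in the bid. Apply this to the last increase up to visit $r$:
$$|U_r|\le1+\max_{0\le j<r}\big(c^{-1}|\phi(t_{r-j})+\kappa Z_{r-j}|-j\big)_++O(1)\Big(\int_0^{t_r}U(s)^2ds\Big)^{1/2}.$$
For (16) the integral is the corresponding sum over blocks. The maximum is sub-Gaussian by a union bound. Gronwall's inequality for squared sub-Gaussian norms bounds $U$, and hence the mean bids. Finally, the mean bid at the later of two visits is $O(1)$ with probability at least $1/2$. Either sign then has conditional probability at least $c$. ∎

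For a set $V$ of sites, let $\mathcal D(\omega_V|Y)$ be the expected relative entropy of the $\mathbb P$-law of their stacks given $Y$, with respect to the Gaussian law. It obeys the chain rule and increases under finer conditioning, so it is superadditive over disjoint sets. For all stacks together, $\mathcal D(\omega)\le p/M^2$.

If $E_0$ resamples $\omega_V$ with $Y$ fixed, the entropy inequality states that
$$\mathbb Ef\le\mathcal D(\omega_V|Y)+\mathbb E\log E_0e^f. \tag{18}$$
For an $i$-group $V$, Lemma 5 and (18) give
$$\mathbb E\langle U^k\rangle_i^2\lesssim2^{-i}\big[1+\mathcal D(\omega_V\mid\text{counts on }V)\big]. \tag{19}$$

A word $x$ of length $M-J$ defines a *$J$-cell*. Its level $j\in\{0,\dots,J\}$ consists of the $2^J$ sites $yxz$ in which $z$ has length $j$. A *passage* of the walk descends one level per round. The cell's *input* is the array of counts at level $0$, and its stacks are those of levels $0,\dots,J-1$.

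A cell is *proper* if its levels are disjoint and contain no $\lambda(\ell_k)$. In a proper cell, the input and the stacks of earlier levels determine the counts at each level.

**Lemma 6.** *Let $1\le J\le M/10$. After discarding a fraction at most $p^{-1/3}$ of the $J$-cells, the rest are proper and satisfy, on average,*
$$\mathcal D(\text{stacks}\mid\text{input})\lesssim J2^J\log M/M.$$
*Moreover, $\mathbb E\|n\|^2\lesssim\log M$.*

*Proof.* Put $H=\lfloor M/4\rfloor$. The levels of an $H$-cell overlap only if $x$ has a period at most $H$. Each $\lambda(\ell_k)$ lies in at most $H+1$ cells. So the improper fraction is at most $p^{-1/3}$.

Each stack belongs to at most $H$ cells. By Shearer's inequality, the average of $\mathcal D(\text{stacks})$ over proper cells is $O(2^H/M)$. Coding each count with a geometric law of ratio $1/K$ shows that the average Shannon entropy of the input is $O(2^H\log M)$. Conditioning on the input raises $\mathcal D$ by at most this amount.

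Split the total over the $H$ levels by the chain rule. Some run of $J$ levels carries a fraction $O(J/M)$ of it. This run decomposes into $J$-cells, each with a unique parent $H$-cell. Discard those with improper parents. Superadditivity gives the first claim.

Likewise, some single level $j\le H/2$ carries a fraction $O(1/M)$. By (19),
$$\mathbb E\|\langle U^k\rangle_i\|^2\lesssim2^{-i}+\log M/M\qquad(i\le H/2).$$
Discarded cells are negligible because loads are at most $M^4$. The left side decreases with $i$, so (9) gives the second claim. ∎

### 4.2 Loss of information in a cell

The walk can return to a cell, so the cell's input may depend on its own stacks. We show that a suitable cell transmits very little information about its input, which limits this feedback.

Put $h=\lceil\exp(\log^{3/4}M)\rceil$ and $S=2h^3$. Consider
$$\Phi_i=\mathbb E\operatorname{avg}\Big[\langle n\rangle_i^2+\sum_k\langle\Delta n^k\rangle_i\log\langle\Delta n^k\rangle_i\Big],$$
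where avg is the mean over words. Both terms decrease with $i$, and $\Phi_0-\Phi_M\lesssim\log M$ by Lemma 6. We can therefore choose $i\ge h$ and $J=i+(S+1)h\le M^{1/10}$ with $\Phi_i-\Phi_J\le M^{-1/11}$.

Regard group means as functions of the site, and put $\mathrm{dev}=\sum_k|\langle\Delta n^k\rangle_i-\langle\Delta n^k\rangle_J|$. Orthogonality and Pinsker's inequality give
$$\mathbb E\|\langle n\rangle_i-\langle n\rangle_J\|^2\le M^{-1/11},\qquad\mathbb E\operatorname{avg}\mathrm{dev}\lesssim M^{-1/22}. \tag{20}$$

Let $w=2^J$. A $J$-cell is *ordinary* if it is not discarded and has at most $hw$ passages.

In an ordinary cell we replay the passages in an order determined by the input. Order them by block. Within a block, give the $m$ passages starting from any one $i$-group the keys $1/m,2/m,\dots,1$, and sort by key, breaking ties in a fixed way. The $r$th arrival at a site takes that site's $r$th sign. By induction on the level, this reproduces the true counts.

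Divide the list into at most $S$ consecutive *stages* of $\lfloor w/h^2\rfloor$ passages, the last possibly shorter. Put $j_s=i+(s+1)h$. The *window* of stage $s$ consists of levels $j_{s-1},\dots,j_s-1$.

Call a step *steep* if its mean bid exceeds $\log^{1/3}M$ in absolute value. A passage is *bad* if, within its own window, either of the following happens:

- it meets a site already visited in its own stage;
- more than half of its steps are steep.

The *record* $W$ of an ordinary cell lists, for each stage $s$:

- for each block, the multisets of sites at level $j_s$ reached by the good and by the bad passages;
- the signs issued to stage $s$ at each site of levels $j_s,\dots,J-1$.

For any other cell, the record is the array of counts at level $J$, and all these arrivals are called bad. In both cases $W$ determines the counts at level $J$ and the number $\beta(W)$ of bad passages.

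**Lemma 7.** *(a) The average of $\mathbb E\beta$ over all cells is at most $w/\log^5M$.*

*(b) Fix the variables $(\Omega,g)$ in a cell. Let $\mathcal K(I,W)$ be the probability, over independent noises $Z$, that input $I$ produces record $W$. Then*
$$\sum_WK^{-4\beta(W)}\sup_I\mathcal K(I,W)\le e^{w/M}.$$

*Proof of (a).* Cells that are not ordinary contribute $O(w\log M/h)$, by Lemma 6. Below, expectations include the average over cells and the indicator of being ordinary.

For one stage, let $v_j$ and $u_j$ be its visit numbers and sign sums on level $j$. Let $\bar v$ be the mean of $v_j$, which does not depend on $j$, and let $\chi_j=\|v_j\|^2-\bar v$. Identity (7) is exact within the cell, and gives
$$\|v_j\|^2=\|\langle v_0\rangle_j\|^2+\sum_{m=1}^j\|\langle u_{j-m}\rangle_m\|^2.$$

Resample the stacks of level $l$, given the input and the earlier stacks. The entries of $u_l$ become independent and symmetric. They are sub-Gaussian, being differences of two imbalances. By Lemma 5,
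$$E_0\|\langle u_l\rangle_m\|^2\le2^{-m}[\bar v+(1-c)\chi_l].$$
Also $w\|\langle u_l\rangle_m\|^2$ becomes a sum of at most $w$ independent sub-exponential variables. The level's average relative entropy is at most $wM^{-4/5}$. Apply (18) to $M^{-2/5}$ times the centred sum. This shows that replacing $E_0$ by $\mathbb E$ costs $O(M^{-2/5})$. Therefore
$$\mathbb E\chi_j\le\mathbb E\|\langle v_0\rangle_j\|^2+(1-c)\sum_{m=1}^j2^{-m}\mathbb E\chi_{j-m}+M^{-1/4}.$$
The resolvent of this renewal inequality decays exponentially. For $j\ge i+h$ we obtain
$$\mathbb E\chi_j\lesssim\mathbb E\|\langle v_0\rangle_i\|^2+e^{-ch}\log M+M^{-1/4}. \tag{21}$$

By the choice of keys, a stage takes the same fraction of each block from every $i$-group, up to $O(1)$ passages per group in total. Thus $\langle v_0\rangle_i\le2h^{-2}+\mathrm{dev}$. Use $\langle n\rangle_J\le h$, $\|\mathrm{dev}\|\le2\|n\|$ and (20) to get
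$$\sum_{\text{stages}}\mathbb E\|\langle v_0\rangle_i\|^2\le\mathbb E\operatorname{avg}\big[\langle n\rangle_i(2h^{-2}+\mathrm{dev})\big]\lesssim h^{-2}.$$
At most $w\chi_j$ passages meet an earlier passage of their stage at level $j$. Summing (21) over the windows bounds the first kind of bad passage by $O(w/h)$.

Under resampling, each step is steep with probability $O(\exp(-c\log^{2/3}M))$. Under $\mathbb P$, Pinsker's inequality at each site and Cauchy–Schwarz add at most $wM^{-1/3}$ steep steps per stage and level. The second kind of bad passage therefore contributes
$$O(w)\big[\exp(-c\log^{2/3}M)+SM^{-1/3}\big].$$
All three contributions are $o(w/\log^5M)$.

*Proof of (b).* Reveal the noise stage by stage. Run stage $s$ down to its window, then through the window block by block, and then through the remaining levels.

The record of the earlier stages determines the state of every site at level $j_{s-1}$ or beyond. So the probability of the signs issued after the window, given the multisets and the earlier record, does not depend on $I$. These probabilities sum to one.

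For a given block, let $\pi(x,y)$ be the probability of the unique path from $x$ at level $j_{s-1}$ to $y$ at level $j_s$, computed from the states left by earlier stages. Set it to zero if more than half of its steps are steep. This matrix is determined by the earlier record, and its row sums are at most one. Its entries are at most
$$\big(1-e^{-O(\log^{2/3}M)}\big)^{h/2}\le\pi_0:=e^{-\sqrt h}.$$

Given everything revealed so far, a passage at $x$ is good and reaches $y$ with probability at most $\pi(x,y)$. Hence the probability of a good multiset $Y$, together with $b$ bad passages, is at most
$$\binom{hw}{b}\max_{x_1,\dots,x_{|Y|}}\ \sum_{\text{orderings }(y_r)\text{ of }Y}\ \prod_r\pi(x_r,y_r).$$

Appendix B shows that the maximum, summed over $Y$, is at most $\exp(w\pi_0^{1/5})$. Since $\binom{hw}bK^{-2b}\le e^{hw/K^2}$, the sum of $\binom{hw}bK^{-4b}$ over all bad multisets is at most $e^{3hw/K^2}$. Multiplying over the $SK$ pairs of stage and block gives $\exp(O(h^4w/K))$. Records of other cells add at most $(1-K^{-4})^{-Kw}$. ∎

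### 4.3 Cutting the cycles of the history graph

*Proof of Proposition 4.* We place disjoint cells across the cycles of the graph, using a marker word as in [15]. Choose $m$ so that $D=2^m$ is within a factor two of $M/\log^3M$, and fix a marker of length $m$.

Count an occurrence of the marker if no other occurrence ends at one of the preceding $J$ positions. The *age* of a site is the number of bits after its last counted occurrence, provided this is at most $M/2$. All other sites are *free*. The definition has three consequences:

- The sites of ages $0,\dots,J$ form disjoint $J$-cells, which we call *cut cells*.
- Both predecessors of a site of age $j\ge1$ have age $j-1$.
- The predecessors of a site of age $0$ are free or have age at least $J$.

A random string of length $D$ contains the marker with probability at least $c/m$. It contains it within the first $J+m$ bits with probability at most $(J+m)/D$. Using disjoint strings, we see that the fraction of free sites is at most $\exp(-cM/(mD))\le\exp(-c\log^2M)$.

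Let $Y$ and $F$ be the counts at age $J$ and at the free sites, and let $|F|_1$ be the total free load. Let $\omega^\circ$ comprise all stacks except those of age below $J$. Given the prescribed block positions, $(Y,F,\omega^\circ)$ determines the counts at all later ages, and hence the input of every cut cell.

Let $\Psi(y,\cdot)$ be the density of $\omega^\circ$ under $\mathbb P$ given $Y=y$, and put $\Psi=1$ for values $y$ of probability zero. Sum over $F$ and over the records of all cut cells, which determine $Y$. In each term, condition on $\omega^\circ$ and on the variables $(\Omega,g)$ in the cut cells. The inputs are then fixed, and the noises of different cells are independent.

Bound the probability of each record by $\sup_I\mathcal K$, and then integrate $\Psi$ to one. There are at most $p/D$ sites of age zero, so Lemma 7(b) gives
$$E_{Q_\vartheta}\Big[1_{\mathcal B}\,\Psi(Y,\omega^\circ)\,K^{-4(\sum\beta+|F|_1)}\Big]\le\exp\Big(\frac p{DM}+\#\{\text{free sites}\}\Big).$$
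Jensen's inequality under $\mathbb P$ now yields
$$\mathcal D(\omega^\circ|Y)\le4\log K\sum_{\text{cut cells}}\mathbb E\beta+o(p/M).$$

Choose the marker uniformly at random. A given cell is a cut cell with probability at most $1/D$. By Lemma 7(a), the average of $\mathcal D(\omega^\circ|Y)$ is $o(p/M)$.

For $r\le M/4$, all sites of an $r$-group have the same age or are all free. Apply the chain rule in order of age, and then (19) to the groups of age at least $J$. A given group has age below $J$ with probability at most $J/D\le1/2$, and free sites are negligible. Hence
$$\mathbb E\|\langle U^k\rangle_r\|^2\lesssim2^{-r}+o(1/M).$$
Monotonicity extends this to all $r$, and (9) completes the proof. ∎

## 5 Calculating the history statistics

### 5.1 Stability of the recursion

Consider two sets of kernels arising from (2)–(3). In this subsection constants may depend on their bounds. Put
$$\delta(t)=\sup_{s,s'\le t}\Big(|C-C'|(s,s')+|\gamma-\gamma'|(s)+\int_0^s|G-G'|(s,u)\,du\Big).$$
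For $n$ prescribed visits and any function $|f|\le1$ of their signs,
$$|Ef-E'f|+\max_r|EfZ_r-E'fZ_r|\lesssim n\sum_r\delta(t_r). \tag{22}$$

To see this, interpolate the kernels linearly. Given $\phi$, the density of the bids is a product of Gaussian factors. Derivatives with respect to the mean bids produce polynomials in the $Z_r$ with bounded $L^1$ norms. Changing $\gamma$ and $G$ moves the $r$th mean bid by at most $n\delta(t_r)$. By Gaussian interpolation, changing $C$ contributes $O(\sum_{r,r'}\delta(t_r\vee t_{r'}))$.

For a law $\nu$ of visit times, let $\nu^+$ be the law of $\Pi^+$ and $\nu_t$ the law of $\Pi\cap[0,t)$. Write $*$ for independent superposition. Call a family of laws of finite multisets *closed* if:

- each member has $En(t)=t$;
- every moment of $n(T)$ is bounded over the family;
- each member equals $\nu_1^+*\nu_2^+$ for two members $\nu_1,\nu_2$.

**Lemma 8.** *Members of a closed family have no multiple points. If $\nu$ and $\nu'$ belong to closed families for the two sets of kernels, then*
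$$\int(1+n^2)\,d|\nu_t-\nu'_t|\lesssim\Big(\int_0^t\delta(s)^2ds\Big)^{1/2}.$$
*In particular, for given kernels there is at most one law that belongs to a closed family.*

*Proof.* Independent processes with diffuse intensities share no points. By Lemma 5, a coincident pair survives in $\Pi^+$ with probability at most $(2-c)/4$. So the supremum over the family of the mean number of coincident pairs is at most $1-c/2$ times itself, and vanishes.

Let $\rho_s$ be the law of the earlier visits given a visit at $s$. It is defined for almost every $s$ by
$$E\sum_{s\in\Pi}f(s,\Pi\cap[0,s))=\int\rho_s(f(s,\cdot))\,ds.$$
Let $\mathcal T_s$ be the Markov kernel that retains those earlier visits whose sign equals the sign at $s$. Sign symmetry gives
$$\rho_s=\tfrac12(\mathcal T_s\rho_{1,s})*\nu^+_{2,s}+\tfrac12(\mathcal T_s\rho_{2,s})*\nu^+_{1,s}. \tag{23}$$

We use Harris's theorem in the form of [16]. Suppose a Markov kernel $\mathcal P$ satisfies $\mathcal PV\le V/2+B$. Suppose also that on $\{V\le5B\}$ it dominates $c$ times a fixed probability measure. Then $\mathcal P$ strictly contracts differences of probability measures in the norm $\|\mu\|_*=\int(1+\theta V)\,d|\mu|$. Both $\theta>0$ and the contraction factor depend only on $B$ and $c$.

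Take $V=n^2$ and $\mathcal P=\mathcal T_s(\cdot)*\nu_{2,s}^+$. At most $(n+|U|)/2$ visits are retained, so Lemma 5 gives the drift condition. For bounded $n$, no visit is retained with probability at least $c$, which gives the domination.

Put $\Gamma(t)=\sup_{\nu,\nu'}\int_0^t\|\rho_s-\rho_s'\|_*ds$. This is finite by the moment bounds. Telescoping a test function over successive visits gives $\|\nu_t-\nu'_t\|_*\lesssim\Gamma(t)$.

Subtract the two versions of (23). The change in $\rho_1$ or $\rho_2$ is contracted. By (22), the changes in $\mathcal T_s$ and $\nu^+$ contribute $O(\Gamma(s)+\delta(s))$ times a fourth moment of $1+n$ under $\rho'_{1,s}$ or $\rho'_{2,s}$. These moments are bounded in $L^2(ds)$. Thus
$$\Gamma(t)\le(1-c)\Gamma(t)+O(1)\Big(\int_0^t(\Gamma+\delta)^2ds\Big)^{1/2},$$
and Gronwall's inequality finishes the proof. ∎

The moment condition holds for every solution of (6). Indeed, unfold the recursion into a binary tree, and let $\langle\cdot\rangle_m$ average over generation $m$. At the root,
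$$n=\langle n\rangle_J+\sum_{m=1}^J\langle U\rangle_m. \tag{24}$$
Given the visits in generation $J$, the $m$th summand averages $2^m$ independent symmetric sub-Gaussian variables. The sum is therefore sub-Gaussian, uniformly in $J$. Also $\langle n(T)\rangle_J\to T$ by the law of large numbers.

### 5.2 The local limit

Return to the setting of Section 4. By Lemma 6 with $J=1$ and (18),
$$\mathbb E\operatorname{avg}\big[(U^k)^21_{|U^k|>B}\big]\lesssim e^{-cB^2}+o(1), \tag{25}$$
uniformly in $k$.

**Proposition 9.** *Suppose the rules converge to kernels arising from (2)–(3), meaning that $C$, $\gamma$ and $\int_0^sG(t,u)\,du$ converge uniformly. Then (6) has a unique solution for these kernels. Under $\mathbb P$, the visits, signs and noises at a uniformly chosen site converge in law to the corresponding effective history. The second moments of $U$ and $n$ converge, and for each fixed $J$,*
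$$\mathbb E\|\langle n(\lfloor tp\rfloor)\rangle_J-t\|^2\to2^{-J}\operatorname{Var}n(t).$$

*Proof.* Consider the binary tree of predecessors of the chosen site, marked with visits, signs and noises. Each node has mean load at most $T$. For fixed $J$, Lemma 6 shows that the stacks of a random $J$-cell, given its input, are asymptotically independent Gaussians in total variation. The marked trees are therefore tight. Take a subsequential limit.

The law of signs and noises in (4) is continuous in the visit times and the kernels. Hence, given the visits in generations $J$ and beyond, the limit tree is generated towards the root by independent copies of (4). By symmetry we may suppose that each node passes on its plus signs.

For a node $v$, consider the conditional law of its visits given the visits in generations $J$ and beyond. This is a reverse martingale in $J$, with a limit $\nu^v$. Conditional independence gives $\nu^v=(\nu^{v1})^+*(\nu^{v2})^+$, where $v1,v2$ are the predecessors of $v$.

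By (24), the conditional mean of $n(t)$ at $v$ is the average of $n(t)$ over its ancestors in generation $J$. Proposition 4 shows that this average tends to $t$. Equation (24) then also gives uniform moment bounds for the $\nu^v$.

Almost surely the $\nu^v$ thus form a closed family. By Lemma 8 they all equal one deterministic law, which is the unique solution of (6). The visit sets within one generation are then independent with this law.

Finally, $U^2$ is uniformly integrable by (25). So is $n^2$, by (7), (25) and Proposition 4. This gives the moment statements. ∎

## 6 Closed theory

### 6.1 Proof of Theorem 1

*Uniqueness.* For two solutions, put
$$d(t)=\sup_{s,s'\le t}\Big(|\Sigma-\Sigma'|(s,s')+\int_0^s|R-R'|(s,u)\,du\Big).$$
Use (5), testing $R-R'$ against functions bounded by one. Given the visits, the expectations involved are $O(n^2)$. Lemma 8, (22) and Cauchy–Schwarz therefore give $d(t)^2\lesssim\int_0^t\delta^2$. Appendix C gives $\delta\lesssim d$. Hence $d=\delta=0$, and the visit laws agree by Lemma 8.

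*Existence and convergence.* Let $\mathcal O_N$ be one of the following observables: a bounded Lipschitz agent average, a bounded continuous site average, or one of the second moments in Proposition 9. Along any subsequence, take events contained in $\mathcal E$ whose probabilities stay bounded away from zero.

By the pigeonhole principle, each has a sub-event of probability at least $\exp(-M^{O(1)})$ on which the rounded $(\mathbf c,\mathbf d,R,\mathcal O_N)$ and the positions $\lambda(\ell_k)$ are fixed. This also fixes the rule $\vartheta$.

Let $\mathcal B$ be the event that the walk with rule $\vartheta$:

- has these positions, and loads at most $M^4$;
- satisfies the noise bound in (12);
- reproduces, to within $1/M$, the fixed values of $\Sigma_N$, of $\int_0^sR_N(t,u)\,du$ computed with its own noise, and of $\mathcal O_N$ if this is a site observable.

By (17), $\mathcal B$ contains our sub-event. Proposition 3 gives $Q_\vartheta(\mathcal B)\ge e^{-p/M^2}$, so Sections 4 and 5 apply.

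Since $\operatorname{avg}|U(\ell)-U(\ell')|\le|\ell-\ell'|/p$, estimate (25) makes $\Sigma_N$ asymptotically equicontinuous. By (12), the same holds for $t\mapsto R_N(t,\cdot)\in L^2$. Along a further subsequence, $\Sigma_N$ converges uniformly and each $R_N(t,\cdot)$ converges weakly.

By Appendix C, the discrete agents and the rules converge to those defined by (2)–(3). Proposition 9 gives (6). It also gives (5): the product of $U$ and the accumulated noise is uniformly integrable, by (25) and the noise bound.

The limit is therefore a solution, and $\mathcal O_N$ tends to its predicted value on our sub-events. If convergence in probability failed, we could have started with events on which $\mathcal O_N$ stays away from that value, which is a contradiction. ∎

### 6.2 Two exact consequences

For fixed $J$, define a local function of the current imbalances:
$$V^J_\lambda=U_\lambda-\sum_{m=1}^J\lambda_{M-m+1}\,\langle U\rangle_m(\lambda_1\dots\lambda_{M-m}).$$

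**Corollary 10.** *Under the assumptions of Theorem 1,*
$$\Sigma(t,s)=\alpha\operatorname{Cov}(n(t),n(s)). \tag{26}$$
*For each fixed $J$ and $t$, with an error tending to zero in probability,*
$$\Big|\frac1p\sum_\lambda e^{\mathrm i\pi V_\lambda^J(\lfloor tp\rfloor)}-e^{\mathrm i\pi t}\Big|\le\pi\,2^{-J/2}\sqrt{EU(t)^2}+o(1). \tag{27}$$

*Proof.* By (6), $n$ has the law of $\frac12(n_1+U_1+n_2+U_2)$. Sign symmetry makes counts and imbalances uncorrelated. Thus $\operatorname{Cov}(n(t),n(s))$ equals half of itself plus $\frac12EU(t)U(s)$, which proves (26).

The integers $n_\lambda$ and $U_\lambda$ have the same parity. By (7), $V_\lambda^J$ is therefore congruent modulo 2 to $\langle n\rangle_J(\lambda_1\dots\lambda_{M-J})$, except at a bounded number of sites. By Section 6.1 and (26), the mean square distance of this average from $t$ tends to $2^{-J}EU(t)^2$. ∎

## 7 Discussion

For the game (1), real histories change the limiting dynamics only through the law of the times at which one history recurs. Equation (6) determines this law. It takes the place of the Poisson process of independent sampling and of the uncalculated coincidence functions $\Delta_k$ of [4]. Theorem 1(b) also shows that, on every finite macroscopic horizon, history frequencies are on the scale $1/N$.

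Identity (26) is an exact counterpart of the width expansion in [4]. If $n(t)/t\to f$ and $U(t)/t\to f\theta$ in mean square as $t\to\infty$, it gives $Ef^2-1=Ef^2\theta^2$.

Estimate (27) shows that the local imbalances contain a clock. If $EU(t)^2$ stays bounded as $t\to\infty$, we can fix $J$ so that the right side is small at all times. The state then keeps oscillating with period $2^{M+1}$ rounds, and cannot become time-translation invariant. This is the period reported in the simulations of [6]. The mechanism, that bounded fluctuations of an integer count force periodicity, is that of [17].

We have not determined for which parameters the imbalances stay bounded, nor taken the limit $t\to\infty$ in (2)–(6). The proof uses Gaussian tables, smooth strategy weights, sign payoffs and $\kappa>0$. It does not cover the noiseless game or linear payoffs.

## Appendix A. Proof of Lemma 2

With high probability,
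$$\|X\|_{\rm op}\lesssim1,\quad |X_{\lambda i}|\le M/\sqrt N,\quad |\Omega|^2\lesssim p,\quad |Z_\ell|\le M,\quad \sum_\ell|Z_\ell|\lesssim p.$$
We work on this event.

*Energy.* The function $\mathcal H(U)=\eta^{-1}\sum_i\log\cosh q_i-\Omega\cdot U$ has gradient $-a$ and bounded second derivatives. Since $-b_\ell a_{\lambda(\ell)}\le\kappa|Z_\ell|$, it stays below $O(p)$. Hence
$$|X^{\mathsf T}U|_1-\Omega\cdot U\le O(p).$$
For a small constant $\varepsilon$, a net argument shows that with high probability every $\varepsilon p$-sparse vector $u$ satisfies $|X^{\mathsf T}u|_1\ge\frac12\sqrt N|u|$ and $|\Omega\cdot u|\le\frac14\sqrt N|u|$. Let $u$ consist of the $\lfloor\varepsilon p\rfloor$ largest entries of $U$. The remainder has squared norm $O(p)$, because $|U|_1\le L$. It follows that $|U|^2\le C_0p$ for a constant $C_0$.

*Removing one row.* Put $B_\ell=M^2e^{\Lambda\ell/p}$, with a constant $\Lambda$ chosen below. Stop at the first round $\tau$ at which $|U|^2>C_0p$ or $\max_\mu|U_\mu|\ge B_\ell$. Up to $\tau$, visit numbers are $O(MB_\ell)$ by (8).

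Fix $\lambda$, let $x$ be its row of $X$, and put $u=U_\lambda$. Write $q=r-\eta ux$. Let $\bar s$ be the mean of $\sigma(r-\eta ux)$ over $x$, with $r$ and $u$ fixed.

Define a law $P'$ as follows. At $\lambda$ the outcome is a fair coin. At $\mu\ne\lambda$ the bid is $\Omega_\mu+X_\mu\cdot\bar s+\kappa Z$. Under $P'$, the pair $(x,\Omega_\lambda)$ is independent of the walk and of the other rows. We condition on these when estimating $P'$-probabilities.

Put $\Delta_\ell=\kappa^{-1}X_{\lambda(\ell)}\cdot(\sigma(q)-\bar s)$ away from $\lambda$, and $\Delta_\ell=0$ at $\lambda$. The likelihood ratio of $P$ to $P'$ is at most $2^{n_\lambda(\ell)}$ times a Gaussian exponential martingale with drifts $\Delta$. Let $\mathcal A$ concern the tables and the first $\ell$ outcomes, and suppose that on $\mathcal A$ we have $\tau\ge\ell$ and $\sum_{\ell'<\ell}\Delta_{\ell'}^2\le V$. Cauchy–Schwarz gives
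$$P(\mathcal A)\le e^{O(MB_\ell)+V/2}P'(\mathcal A)^{1/2}. \tag{28}$$

*The drifts.* We have $E_x\Delta_\ell^2\lesssim u^2/N$. So the sum of squares up to round $\ell\le\tau$ has mean $O(B_\ell^2/\Lambda)$, with a constant independent of $\Lambda$.

The derivative of $\Delta_\ell$ along a unit vector $v$ is
$$-\kappa^{-1}\eta u\sum_iX_{\lambda(\ell)i}\,\sigma'(q_i)v_i.$$
Group the rounds by time intervals of length $\sqrt p$ and by the value of $u$. This gives $O(M^2\sqrt p)$ groups. Within a group, the vector $\sigma'(q)$ varies by $O(Mp^{1/4})$ in Euclidean norm, so freezing it changes each sum over $i$ by $O(M^2p^{-1/4})$. Once it is frozen, the squares of these sums total $O(M^4)$ per group.

Thus $x\mapsto(\Delta_\ell)_{\ell<\tau}$ has squared Lipschitz constant $O(M^{10}\sqrt p)$. Gaussian concentration gives
$$\sum_{\ell'<\ell}\Delta_{\ell'}^2\lesssim B_\ell^2/\Lambda\qquad(\ell\le\tau), \tag{29}$$
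except with $P'$-probability $O(pe^{-p^{1/3}})$. At the first violation of (29) the sum is still $O(M^4)$. By (28), estimate (29) therefore holds with high $P$-probability for all $\lambda$.

*The restoring force.* Under $P'$, the variable
$$a_\lambda=\Omega_\lambda+\sum_ix_i\sigma(r_i-\eta ux_i)$$
is sub-Gaussian about its mean. Integration by parts shows that this mean is $-\bar\gamma u$, where $\bar\gamma=\eta N^{-1}\sum_iE_x\sigma'(q_i)$. Since $|r|^2\lesssim p$, we have $\bar\gamma\ge c$, independently of $\Lambda$.

For $|u|$ to cross the barrier, $a_\lambda$ must therefore deviate from its mean by $cB_\ell$. By (28) and (29), this has probability at most
$$\exp\big[O(MB_\ell)+O(B_\ell^2/\Lambda)-cB_\ell^2\big].$$
Choose $\Lambda$ large and sum over $\lambda$ and $\ell$. This proves $|U_\lambda|\lesssim M^2$, and (8) gives the load bound.

*Increments.* For $\ell\ne\ell'$ put $\varepsilon'=M^2\sqrt{|\ell-\ell'|/p}$. We have $|r(\ell)-r(\ell')|^2\lesssim M^2|\ell-\ell'|$. The $i$th summand of $a_\lambda(\ell)-a_\lambda(\ell')$ is bounded by
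$$|x_i|\,|r_i(\ell)-r_i(\ell')|+O(M^2)x_i^2.$$
By Bernstein's inequality, the sum deviates from its mean by $M^5\varepsilon'$ with $P'$-probability at most $2e^{-cM^5}$. This survives (28) and the union bound. Finally, $\bar\gamma(\ell)$ and $\bar\gamma(\ell')$ are both within $O(\varepsilon')$ of $\gamma_N(\ell')$. This proves (10). ∎

## Appendix B. A bound on permanents

We use the notation of Lemma 7(b). Fix rows $x_1,\dots,x_n$ with $n\le hw$, and a multiset $Y$ of size $n$ with multiplicities $Y_y$. The sum over orderings equals $\operatorname{per}/\prod_yY_y!$, where per is the permanent of the corresponding $n\times n$ matrix.

Put $\theta=\sqrt{\pi_0}$ and $\mu(y)=\sum_r\pi(x_r,y)$. Following Huber's inductive method [18], we show that
$$\operatorname{per}\le e^{-n}\prod_{y\in Y}[(1+\theta)\mu(y)+\theta]. \tag{30}$$
Products and sums over $Y$ count multiplicity. Let $H_y$ be the bracket with the first row removed, and put $z_y=\pi(x_1,y)/H_y\le\theta$. Expansion along the first row and induction give
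$$\operatorname{per}\le e^{-n}\Big(e\sum_{y\in Y}z_y\Big)\prod_{y\in Y}H_y.$$
Now $e\sum z_y\le\prod e^{z_y}\le\prod[1+(1+\theta)z_y]$, which proves (30).

Next we use Maurey's sampling argument [19]. Draw $r=\lceil w\sqrt\theta\rceil$ of the rows independently and uniformly, and let $\hat\mu$ be $n/r$ times their sum. Then $E\hat\mu=\mu$ and $\operatorname{Var}\hat\mu\le n\pi_0\mu/r$. Therefore
$$E\log\frac{\mu+\theta}{\hat\mu+\theta}\le E\frac{(\mu-\hat\mu)^2}{(\hat\mu+\theta)(\mu+\theta)}\le h\sqrt\theta.$$
So for some sample, the sum over orderings is at most
$$e^{2h^2w\sqrt\theta}\;e^{-n}\prod_y\frac{(\hat\mu(y)+\theta)^{Y_y}}{Y_y!}.$$
Since $\sum_y\hat\mu(y)\le n$, for a fixed sample this expression sums over $Y$ to at most $e^{3h^2w\sqrt\theta}$. There are at most $(hw+1)w^r$ choices of $n$ and of the sample. As $2^h\le w\le2^M$ and $\sqrt h\gg\log M$, the total is at most $\exp(w\pi_0^{1/5})$. ∎

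## Appendix C. Properties of the effective agent

Assume that $\Sigma$ is bounded and $R(t,\cdot)$ is bounded in $L^2$. Step kernels are allowed.

*Bounds.* Since $Eq(t)^2\lesssim1$, we have $c\le\gamma\le\eta$. The derivative $y$ of $q$ in the direction $v$ solves
$$y(t)=-\eta v(t)-\eta\int_0^tR(t,s)\sigma'(q(s))y(s)\,ds. \tag{31}$$
Cauchy–Schwarz and Gronwall's inequality give $|y(t)+\eta v(t)|\lesssim\|v\|_{L^2}$. Hence $G(t,\cdot)$ is bounded in $L^2$.

*Continuity.* Suppose $\Sigma_N\to\Sigma$ uniformly, with $\Sigma$ continuous. Suppose $R_N(t,\cdot)\to R(t,\cdot)$ weakly, with asymptotic equicontinuity in $t$. By coupling on finer and finer finite grids, we may arrange $\xi_N(t)\to\xi(t)$ in mean square, uniformly in $t$. Then
$$-\eta^{-1}(q_N-q)=\xi_N-\xi+\int(R_N-R)\sigma(q)+\int R_N[\sigma(q_N)-\sigma(q)].$$
The first integral is bounded and tends to zero uniformly in $t$, for each path. Gronwall's inequality gives $q_N\to q$ in mean square, uniformly in $t$. The same argument applies to (31). Thus $C$, $\gamma$ and $\int_0^sG(t,u)\,du$ converge uniformly. Uniformity in $s$ follows from the $L^2$ bound on $G$.

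*Lipschitz dependence.* For step kernels, differentiate the recursion. Gronwall's inequality gives, uniformly in the mesh,
$$\sum_{j_1,\dots,j_r}\Big|\frac{\partial^rq^k}{\partial\xi^{j_1}\cdots\partial\xi^{j_r}}\Big|\lesssim1\qquad(r=1,2,3).$$
Apply Gaussian interpolation to $\sigma(q^k)\sigma(q^j)$, to $\sigma'(q^k)$, and to $\sum_jv_j\,\partial\sigma(q^k)/\partial\xi^j$ with $|v_j|\le1$. Changing $\Sigma$ changes their means by $O(d(t))$.

Changing $R$ at fixed $\xi$ changes $q^k$ by $O(d(t))$, and changes its gradient by $O(d(t))$ in $\ell^1$ norm, again by Gronwall's inequality. So $\delta(t)\lesssim d(t)$ for step kernels. The continuity statement and weak lower semicontinuity of the $L^1$ norm extend this to the kernels of Section 2.2. ∎
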